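\documentclass[10pt]{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\fan}{\operatorname{fan}}
\newcommand{\halo}{\operatorname{halo}}
\newcommand{\etalchar}[1]{$^{#1}$}

\begin{document}

\title{A Polynomial Jump at Factor Two for Distributed Diameter Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One breadth-first search approximates the diameter of an unweighted
undirected graph within a factor 2. We prove, unconditionally and in
two distributed models, that every smaller factor is polynomially more
expensive, by an amount that does not shrink as the factor approaches
2. When the edges of a simple $n$-node graph are partitioned between
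two machines, the randomized communication complexity is
$\tilde\Theta(n^2)$ for every factor below $5/3$,
$\tilde\Theta(n^{3/2})$ for every factor in $[5/3,2)$, and
$O(n\log n)$ for factor 2. Hence MapReduce algorithms whose rounds
aggregate the edges into $\tilde O(n)$ words, as cluster-growing
algorithms do, need $\tilde\Omega(\sqrt n)$ rounds to beat 2. In the
CONGEST model, we show that every factor below 2 needs $\Omega(n^c)$
rounds, for a small absolute constant $c>0$. All factors are purely
multiplicative, with no additive error allowed, and the hard instances
have constant diameter.
\end{abstract}

\section{Introduction}\label{sec-intro}
The diameter of a massive graph is usually estimated by algorithms
which keep a few words per node and update them in synchronous rounds.
Parallel shortest-path algorithms \cite{MS03}, neighborhood sketches
\cite{BRV11} and the MapReduce algorithm of Ceccarello, Pietracaprina,
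Pucci and Upfal \cite{CPPU15} are all of this kind. The last one grows
clusters, contracts them, and measures the quotient graph on one
machine. Its proven approximation ratio is polylogarithmic, yet in the
reported experiments the ratio stays below $1.4$, well under the
factor 2 guaranteed by one Single-Source Shortest Path (SSSP)
computation. This suggests looking for a comparably cheap strategy
whose ratio is below 2 on every graph, even if only slightly. We show
that none exists, already for unit weights, and determine how much
communication such a guarantee costs.

\vspace*{0.1cm}
\noindent
\emph{Previous work.}
Building on \cite{ACIM99}, Roditty and Vassilevska Williams
\cite{RV13} obtained ratio $3/2$ from $\tilde O(\sqrt n)$ breadth-first
searches. Cairo, Grossi and Rizzi \cite{CGR16} obtained ratio
$2-2^{-k}$ from $\tilde O(n^{1/(k+1)})$ searches. Both guarantees carry
a small additive error. Under the Strong Exponential Time Hypothesis,
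no constant ratio below 2 is attainable in near-linear sequential time
\cite{DLV21}. The exponent of the overhead tends to zero as the ratio
tends to 2, both in this lower bound and in the algorithms of
\cite{CGR16}.

In the CONGEST model, ratios below $3/2$ need $\tilde\Omega(n)$ rounds
\cite{FHW12,ACK16}. Grossman, Khoury and Paz \cite{GKP20} proved the
same bound for distinguishing diameter 3 from 5. Using generalized
polygons, they also showed that constant ratios below $7/4$ and $11/6$
need $\tilde\Omega(n^{1/4})$ and $\tilde\Omega(n^{1/6})$ rounds,
respectively, even with a small additive error. We know of no
published polynomial lower bound for ratios above $11/6$ on unweighted
undirected graphs. The algorithms of \cite{RV13,CGR16} were adapted to
CONGEST in \cite{HPRW14,ACD20}, and \cite{ACD20} leaves the complexity
of the ratios in $[3/2,2)$ open. When edge weights are allowed, every
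constant ratio below 2 is known to need $\tilde\Omega(n)$ rounds
\cite{HP15}.

\vspace*{0.1cm}
\noindent
\emph{Our contribution.}
We show that, for purely multiplicative guarantees on simple
unweighted graphs, the cost jumps at ratio 2.

First, let the edges be partitioned between two machines. We prove
that distinguishing diameter 2 from 4 takes $\tilde\Omega(n^{3/2})$
bits of communication. This settles the complexity of every ratio
below 2, up to logarithmic factors: it is $\tilde\Theta(n^2)$ below
$5/3$ and $\tilde\Theta(n^{3/2})$ on all of $[5/3,2)$
(Theorem~\ref{thm-comm}). Thus ratio $1.999$ costs as much as ratio
$5/3$. It follows that $\tilde\Omega(\sqrt n)$ rounds are needed by
every algorithm which aggregates the edges into $\tilde O(n)$ words per
round, however it processes those words (Corollary~\ref{cor-mr}). The
hard graphs are built on an affine plane. They are dense, and the bound
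does not cover MapReduce algorithms which reshuffle all the edges.

Second, we consider CONGEST, where each edge carries its own message
in each round and the previous argument does not apply. We prove that
distinguishing diameter at most 10 from at least 20 takes
$\Omega(n^c)$ rounds, for an absolute constant $c>0$
(Theorem~\ref{thm-congest}). So one polynomial bound holds for all
ratios below 2, on graphs where ratio 2 takes $O(1)$ rounds. The same
bound holds for the size of local certificates
(Corollary~\ref{cor-pls}). Our value $c=1/40000$ is not optimized and is
far from the exponent $1/2$ of the upper bound.

Both theorems use graphs of constant diameter. This is unavoidable,
since on graphs of growing diameter the additive error of \cite{CGR16}
becomes negligible. Our results show that this error cannot be removed
in general.

\vspace*{0.1cm}
\noindent
\emph{Paper organization.}
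Section~\ref{sec-prelim} defines the models and states the known
results we use. Section~\ref{sec-comm} determines the communication
complexity and applies it to MapReduce. Section~\ref{sec-congest}
proves the CONGEST bound.

\section{Preliminaries}\label{sec-prelim}
All input graphs are connected, simple, undirected and unweighted. We
write $n$ for the number of nodes and $\Phi(G)$ for the diameter. The
symbols $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide factors
polylogarithmic in $n$, and a word has $O(\log n)$ bits.

\begin{definition}
For $\alpha\ge1$, possibly depending on $n$, an
\emph{$\alpha$-approximation} is a randomized algorithm which, on every
$G$, returns a value in $[\Phi(G),\alpha\Phi(G)]$ with probability at
least $2/3$.
\end{definition}

If $\alpha<D'/D$, an $\alpha$-approximation distinguishes
$\Phi(G)\le D$ from $\Phi(G)\ge D'$.

In the \emph{two-party model}, Alice and Bob know the node set and
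share random bits, and each edge is given to exactly one of them. We
denote by $C_\alpha(n)$ the number of bits that the best
$\alpha$-approximation exchanges in the worst case over graphs and
partitions. (If an edge could be given to both players, testing whether
$G$ is complete would already amount to set disjointness.)

In the \emph{CONGEST model}, each node is a processor with a unique
one-word identifier. It initially knows $n$ and its neighbors, and in
each round it sends one word to each neighbor. The estimate must be
output by at least one node.

We use three known facts. The first two concern randomized protocols
with error at most $1/3$. Fact~\ref{fact-tribes} is the lower bound for
the Tribes function \cite{JKS03}. For arbitrary $g$ and $k$ it is a case
of the bound for read-once formulas of constant depth \cite{JKR09}.

\begin{fact}\label{fact-tribes}
If Alice holds bits $x_{ij}$ and Bob holds bits $y_{ij}$, computing
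$\bigwedge_{i=1}^{g}\bigvee_{j=1}^{k}(x_{ij}\wedge y_{ij})$, with
$k\ge2$, takes $\Omega(gk)$ bits.
\end{fact}

\begin{fact}[\cite{CKS03}]\label{fact-disj}
Let $k\ge2$ be a constant, and let $k$ players, who write on a shared
blackboard, hold sets $X_1,\dots,X_k\subseteq U$. Distinguishing
pairwise disjoint sets from sets which have one common element and are
otherwise pairwise disjoint takes $\Omega(|U|)$ bits.
\end{fact}

\begin{fact}[\cite{RV13}]\label{fact-rv}
There is an algorithm which accesses $G$ only through
$\tilde O(\sqrt n)$ breadth-first searches and returns
$\hat\Phi\le\Phi(G)$ with the following property. If $\Phi(G)=3k+j$,
with $j\in\{0,1,2\}$, then $\hat\Phi\ge2k+\min\{j,1\}$ with high
probability.
\end{fact}

\section{Communication complexity}\label{sec-comm}
In this section we encode the Tribes function in a graph of diameter 2
or 4. Each conjunct gets two terminal nodes, which have a common
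neighbor exactly when the conjunct is true. The difficulty is to keep
all other pairs within distance 2 without creating a path of length 3
between the terminals of a false conjunct. Whether an edge creates such
a path may depend on many conjuncts and on both inputs, while the edge
must be supplied by one player. We therefore identify conjuncts with
points of a plane and intermediate nodes with lines. An edge between
two distinct lines then concerns at most one conjunct, and either
player has a sufficient test for its safety.

Let $q$ be an odd prime. The affine plane $\F_q^2$ has $q^2$ points and
$q^2+q$ lines. For each point $w$, split the $q+1$ lines through $w$
into pairs. An instance of Fact~\ref{fact-tribes} with $g=q^2$ and
$k=(q+1)/2$ then defines bits $x_{w,\ell}$ and $y_{w,\ell}$ for all
$w\in\ell$, with paired lines receiving the same bits. Call $\ell$
\emph{good for $w$} if $x_{w,\ell}=y_{w,\ell}=1$. The instance is true
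if and only if every point has a good line, and in that case every
point has at least two.

Number the points of each line $\ell$ in binary. As in the bit gadget
of \cite{ACK16}, let $\mathcal D_\ell$ consist of $\emptyset$, $\ell$,
and, for each bit position and bit value, the set of points of $\ell$
having that value in that position. Give $\ell$ the following list of
\emph{labels}: the pair $(D,\ell\setminus D)$ for each
$D\in\mathcal D_\ell$, and the \emph{input label}
\[
\bigl(\{w\in\ell : x_{w,\ell}=1\},\ \{w\in\ell : y_{w,\ell}=1\}\bigr).
\]
The graph $G(x,y)$ has two \emph{terminals} $a_w,b_w$ for each point
$w$, a red and a blue \emph{line node} for each label of each line, and
one or more \emph{hubs}. Its edges are as follows.
\begin{enumerate}
\item A line node with label $(A,B)$ is joined to $a_w$ for $w\in A$,
  by Alice, and to $b_w$ for $w\in B$, by Bob.
\item Alice joins every hub to every line node, and joins any two line
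  nodes whose lines are distinct and parallel.
\item Let $v,v'$ be line nodes whose lines are distinct and meet at
  $w$. If they have the same color, Alice joins them when $a_w$ is
  adjacent to both or to neither. If they have different colors, Bob
  joins them when $b_w$ is adjacent to both or to neither.
\end{enumerate}
Alice's edges depend only on $x$, Bob's edges depend only on $y$, and
no edge is supplied twice.

\begin{lemma}\label{lem-plane}
The diameter of $G(x,y)$ is $2$ if the instance is true, and $4$
otherwise.
\end{lemma}
\begin{proof}
Every terminal is adjacent to a line node, so each hub is within
distance 2 of all nodes. The diameter is therefore at most 4. It is at
least 2 because terminals are not adjacent to each other.

Suppose that $w$ has no good line. Then $a_w$ and $b_w$ have no common
neighbor. In a path $a_w,v,v',b_w$, both inner nodes would be line
nodes whose lines contain $w$. Nodes of the same line are never
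adjacent, so the lines would be distinct and meet at $w$. Each of
$a_w,b_w$ would be adjacent to exactly one of $v,v'$, so Rule~3 does
not supply the edge $vv'$. Hence $a_w$ and $b_w$ are at distance 4.

Suppose now that the instance is true. Two line nodes have a hub as a
common neighbor. The terminals $a_w$ and $b_w$ have a common neighbor
on a good line. For $w\ne w'$, let $\ell$ be the line through both
points. The family $\mathcal D_\ell$ contains a set with both points, a
set with neither, and a set with $w$ but not $w'$. These give common
neighbors to $a_w,a_{w'}$, to $b_w,b_{w'}$, and to $a_w,b_{w'}$.

It remains to connect a terminal to a line node $v$, whose line we call
$\ell$. Consider $b_w$. If $w\notin\ell$, let $\ell'$ be the parallel
to $\ell$ through $w$. A node with label $(\emptyset,\ell')$ is
adjacent to both $b_w$ and $v$. If $w\in\ell$, let $\ell'\ne\ell$ be a
good line for $w$. Choose a node $v'$ of $\ell'$ with the color of $v$,
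carrying the input label if $a_w$ is adjacent to $v$, and the label
$(\emptyset,\ell')$ otherwise. Then $v'$ is adjacent to $b_w$. Also,
$a_w$ is adjacent to both of $v,v'$ or to neither, so Alice supplies
$vv'$. The argument for $a_w$ is symmetric, using the label
$(\ell',\emptyset)$, the opposite color, and Bob's edges.
\end{proof}

We can now determine the complexity of all ratios below 2.

\begin{theorem}\label{thm-comm}
For simple unweighted graphs with partitioned edges,
\[
C_\alpha(n)=
\begin{cases}
\Theta(n^2) & \text{if } 1\le\alpha<5/3,\\
\tilde\Theta(n^{3/2}) & \text{if } 5/3\le\alpha<2,\\
O(n\log n) & \text{if } \alpha\ge2.
\end{cases}
\]
In particular, distinguishing diameter $2$ from $4$ takes
$\Omega((n/\log n)^{3/2})$ bits.
\end{theorem}
\begin{proof}
Apart from its hubs, $G(x,y)$ has $\Theta(q^2\log q)$ nodes. For large
$n$, choose a prime $q=\Theta(\sqrt{n/\log n})$ for which this number is
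below $n$, and let the remaining nodes be hubs. By
Lemma~\ref{lem-plane} and Fact~\ref{fact-tribes}, distinguishing
diameter 2 from 4 takes $\Omega(q^3)$ bits. This bound applies to every
$\alpha<2$.

For $\alpha<5/3$ we use the gap between 3 and 5, as \cite{GKP20} does
in CONGEST. Let $k=\lfloor n/8\rfloor$, and let Alice and Bob hold
$X_1,X_2\subseteq\{1,\dots,k\}^2$ as in Fact~\ref{fact-disj}. Take
cliques $Q_i=\{a_i,c_i,d_i^1,d_i^2\}$ and
$\bar Q_i=\{\bar a_i,\bar c_i,\bar d_i^1,\bar d_i^2\}$ for $i\le k$,
and add any leftover nodes to $Q_1$. Join the nodes $c_i$ pairwise, and
the nodes $\bar c_i$ pairwise. Alice holds these edges. Player $s$ adds
the edge $d_i^s\bar d_j^s$ for each $(i,j)\notin X_s$. If the sets are
disjoint, any two of the $2k$ cliques are joined by an edge, so the
diameter is at most 3. If they share $(i,j)$, no edge joins $Q_i$ to
$\bar Q_j$. Moreover, the outside neighbors of $Q_i$ are of type $c$ or
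$\bar d$, while those of $\bar Q_j$ are of type $\bar c$ or $d$. So
these two cliques are at distance at least 3, and $a_i,\bar a_j$ are at
distance at least 5. This gives the bound $\Omega(n^2)$.

We turn to the upper bounds. Alice can send her adjacency matrix with
$O(n^2)$ bits. A breadth-first search costs $O(n\log n)$ bits, since at
each level the players only announce the newly reached nodes. Twice the
depth of one search is a 2-approximation. For ratio $5/3$, the players
add their edge counts and return 1 if $G$ is complete. Otherwise they
run the algorithm of Fact~\ref{fact-rv} and return
$\frac53\max\{\hat\Phi,2\}$, which is at most $\frac53\Phi(G)$. This
value is at least $\Phi(G)$: the claim is clear for $\Phi(G)=2$, and
$\frac53(2k+\min\{j,1\})\ge3k+j$ for $k\ge1$.
\end{proof}

\subsection{Consequences for MapReduce}
Call a MapReduce algorithm \emph{$S$-bounded} if it accesses the graph
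only through rounds of the following form. A map function, which may
depend arbitrarily on random bits and on the results of earlier rounds,
is applied to each edge. It emits key-value pairs of $O(1)$ words, with
at most $S$ distinct keys overall. Values with the same key are
combined by an associative and commutative operator into $O(1)$ words.
The combined pairs are the result of the round.

A relaxation phase of $\Delta$-stepping \cite{MS03} and a
cluster-growing step of \cite{CPPU15} both take one minimum per node,
so they have this form with $S=O(n)$. Contracting clusters only changes
how the map function names the endpoints of an edge. Collecting a
quotient graph with at most $S$ edges is one more such round.

\begin{corollary}\label{cor-mr}
For every $\alpha<2$, an $S$-bounded $\alpha$-approximation needs
$\tilde\Omega(n^{3/2}/S)$ rounds, even on unweighted graphs of diameter
at most $4$. The same bound holds for the number of passes of an
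edge-streaming algorithm with $S$ words of memory.
\end{corollary}
\begin{proof}
To simulate a round, each player combines the pairs emitted by his or
her own edges, and the players exchange the $O(S)$ resulting words. To
simulate a pass, they process Alice's edges and then Bob's, handing the
memory over twice. Apply Theorem~\ref{thm-comm}.
\end{proof}

For $S=\Theta(n)$ the bound on rounds is $\tilde\Omega(\sqrt n)$. It is
tight for $5/3\le\alpha<2$ on graphs of polylogarithmic diameter, since
each search in Fact~\ref{fact-rv} takes $O(\Phi(G))$ rounds.

\section{Round complexity in the CONGEST model}\label{sec-congest}
A lower bound for CONGEST requires a partition of the nodes with few
edges between the parts, which the graphs of Section~\ref{sec-comm} do
not provide. We give a different construction, for 32 players holding
sets $X_1,\dots,X_{32}\subseteq U$. Reductions from
Fact~\ref{fact-disj} were introduced to CONGEST in \cite{EGK20}, for
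independent sets.

Each node carries a vector in $\{-10,\dots,10\}^U$. An edge inside the
part of player $i$ changes each coordinate in $X_i$ by at most 1, and
an edge between parts changes every coordinate by at most 1. A common
element thus forces distance 20 between nodes where its coordinate is
$10$ and $-10$. Conversely, we will connect any two nodes by 10 steps
whose middle stretch changes at most 31 coordinates too quickly. If the
sets are pairwise disjoint, some player holds none of these coordinates
and can host that stretch. As in \cite{DLV21}, a node is described by a
few items, and a route gradually trades the items of one endpoint for
those of the other. Most of the work goes into changing parts without
wasting a step, since even one extra step would leave the gap below 2.

Let $N$ be a large prime. The incidence graph of the points and the
nonvertical lines of $\F_N^2$ is bipartite and $N$-regular, has $2N^2$
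vertices, and has no 4-cycle. We call its vertices \emph{sites} and its
edges \emph{bonds}. We write $y\sim z$ for adjacent sites and $zy$ for
their bond. Let $\Lambda$ be the set of all bonds, $\Lambda_z$ the set
of bonds at $z$, and $\sigma(z)\in\{+1,-1\}$ the side of $z$.

Let $q$ be a prime in $[N^{256},2N^{256}]$, and let $\Pi=\F_q^2$.
Assign distinct directions of $\Pi$ to the sites, and let $\ell_z(p)$
be the line through $p\in\Pi$ with the direction of $z$. Thus
\begin{equation}\label{eq-lines}
\ell_y(p)\cap\ell_z(p)=\{p\}\qquad\text{for } y\ne z.
\end{equation}
Set $R=\{1,\dots,q^3\}$ and $U=\Pi\times R\times\Lambda$, so that
$|U|=q^5N^3$.

We use three kinds of signed subsets of $U$, called \emph{shapes}. A
\emph{box at $z$} has sign $\sigma(z)$ and the form
$P\times J\times F$. Here $P$ is a single point, a line $\ell_y(p)$, or
$\Pi$; $J$ is a singleton or $R$; and $F$ is $\Lambda_z$ with at most
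30 bonds deleted. A box $\{p\}\times\{r\}\times F$ is a \emph{spike at
$(p,r,z)$}. Its \emph{holes} are the elements of
$\{p\}\times\{r\}\times(\Lambda_z\setminus F)$, and its \emph{base}
consists of the two boxes
\[
\{p\}\times R\times\Lambda_z \qquad\text{and}\qquad
\ell_z(p)\times\{r\}\times\Lambda_z .
\]
The other two shapes, of signs $\sigma(z)$ and $-\sigma(z)$
respectively, are
\begin{align*}
\fan(p,z)&=\bigcup_{y\sim z}\ell_y(p)\times R\times(\Lambda_z\setminus\{zy\}),\\
\halo(p,z)&=\bigcup_{y\sim z}
 \Bigl(\Pi\times R\times(\Lambda_y\setminus\{zy\})\Bigr)\cup
 \Bigl((\ell_y(p)\setminus\{p\})\times R\times\{zy\}\Bigr).
\end{align*}
They let a step between parts prepare for all $N$ neighbors $y$ of $z$
at once, so that the step does not have to depend on $y$.

\begin{lemma}\label{lem-halo}
(a) The shape $\halo(p,z)$ is disjoint from $\fan(p,z)$, from every
spike at $(p,r,z)$, and from the base of such a spike.
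(b) If $\sigma(z^*)=\sigma(z)$ and $p^*\in\Pi$, then
$\{p^*\}\times R\times\{f\}$ meets $\halo(p,z)$ for at most one
$f\in\Lambda_{z^*}$.
\end{lemma}
\begin{proof}
The fan, the spike and the base use only bonds $zy$. On such a bond the
halo has its first coordinates in $\ell_y(p)\setminus\{p\}$, while the
other shapes have theirs on different lines through $p$. So (a) follows
from \eqref{eq-lines}. In (b), if $z^*\ne z$, then $f$ must lead to a
common neighbor of $z^*$ and $z$, and there is at most one. If $z^*=z$,
then $f=zy$ with $p^*\in\ell_y(p)\setminus\{p\}$, which determines $y$.
\end{proof}

An \emph{item} is a shape with a \emph{height} in $\{1,\dots,10\}$. It
is \emph{tall} if its height is at least 6. A \emph{configuration} is a
set of items in which shapes of opposite signs are disjoint. Its
\emph{vector} assigns to $w\in U$ the largest height of an item
containing $w$, with the sign of that item, or 0 if there is none. Its
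\emph{depth} is 10 minus the largest height if some item is tall, and 5
otherwise.

For $0\le t\le4$, the \emph{near port} of $(p,r,z,t)$ is the
configuration consisting of the spike at $(p,r,z)$ without holes, with
height $10-2t$. A \emph{far port} of $(p,r,z,t)$ consists of the same
spike with height $9-2t$ and of the following shapes with height 1: the
base, exactly when $t\le3$; optionally $\fan(p,z)$; and optionally
$\halo(p,z)$. Far ports are configurations by Lemma~\ref{lem-halo}(a).

\begin{definition}\label{def-state}
A \emph{state} is a configuration with the following properties.
\begin{enumerate}
\item[(S1)] Unless it is a far port, all its shapes are boxes. Two
  boxes of opposite signs share no bond, unless both have height $1$.
\item[(S2)] At most one item is tall. A tall item is a spike, and every
  other item has height at most the depth.
\item[(S3)] If the depth is $0$, the spike has no holes. If the depth
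  is $1$, the base of the tall spike is present with height $1$.
\item[(S4)] For $k\le6$, at most $K_k$ items have height at least $k$,
  where $(K_1,\dots,K_6)=(30,20,10,7,4,1)$.
\end{enumerate}
A state of depth $0$ is \emph{available} only to player $1$. Any other
state is \emph{available} to player $i$ unless it has a tall spike with
a hole in $X_i$.
\end{definition}

All ports are states. A \emph{gate} is a pair of vectors, possibly
equal, of one of two types.
\begin{itemize}
\item A \emph{port gate} consists of the vectors of the near port and of
  a far port of the same $(p,r,z,t)$.
\item A \emph{middle gate} consists of two vectors which differ by at
  most 1 in every coordinate, and which arise from one list of at most 8
  boxes by assigning heights in $\{0,\dots,5\}$, where height 0 means
  absent. The sets $P\times J$ of these boxes must all belong to one
  triple of the form
  \[
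  \{\Pi\times R,\ \{p\}\times R,\ \{p'\}\times R\}\quad\text{or}\quad
  \{\Pi\times R,\ \ell_y(p)\times R,\ \ell_y(p)\times\{r\}\}.
  \]
\end{itemize}
The vectors of a port gate also differ by at most 1 in every
coordinate.

We now define the graph $H$. The part of player $i$ has one node for
each vector of a state available to $i$. Two nodes of this part are
adjacent if their vectors differ by at most 1 on every coordinate in
$X_i$. Two nodes of different parts are adjacent if their vectors form a
gate. Each player pads his or her part to a prescribed size with extra
nodes, all carrying the vector of one fixed spike without holes and of
height 3. This vector belongs to no gate.

\begin{lemma}\label{lem-size}
There are $O(N^{39360})$ states. The graph $H$ has $O(|U|/N)$ edges
between different parts, and these edges do not depend on the inputs.
\end{lemma}
\begin{proof}
A site and a set $F$ can be chosen in $O(N^{32})$ ways. So there are
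$O(q^5N^{32})=O(N^{1312})$ items, and a state has at most 30 of them.
There are $O(q^5N^2)$ port gates. There are $O(q^4N^2)$ triples, hence
$O(q^4N^2\cdot N^{256})=O(q^5N^2)$ middle gates. Each gate gives $O(1)$
edges. Ports have no holes, and a state whose vector lies in a middle
gate has no tall item. So the presence of a gate vector in a part does
not depend on the inputs.
\end{proof}

\begin{lemma}\label{lem-far}
The graph $H$ is connected and has diameter at most $21$. If some
element belongs to all the sets $X_i$, then $\Phi(H)\ge20$.
\end{lemma}
\begin{proof}
Lowering all heights by 1 turns an available state of positive depth
into an available state. A state of depth 0 is adjacent to a far port
of largest height 9. So every node is within distance 10 of the zero
vector of its part, and the zero vectors are joined by a middle gate.

Let $w=(p,r,zy)$ belong to all the sets. Every edge changes coordinate
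$w$ by at most 1. The states of depth 0 at $(p,r,z)$ and $(p,r,y)$ have
values $10$ and $-10$ there, in some order.
\end{proof}

The next lemma is the main step. Its routes are described by
\emph{schedules}. A schedule is a list of shapes, each with a height
function $s\mapsto\max\{0,k-|s-s_0|\}$ for integers $k$ and $s_0$. We
say that the shape has \emph{peak $k$ at time $s_0$}, and that its
\emph{lifetime} is the open interval $(s_0-k,s_0+k)$. A schedule is
\emph{clean} if shapes of opposite signs with intersecting lifetimes are
disjoint. A clean schedule gives a configuration at each integer time,
and \emph{consecutive vectors differ by at most 1 in every coordinate}.
Indeed, the shapes which contain a given element and are alive during
$(s,s+1)$ have one sign, and each of their heights changes by 1.

\begin{lemma}\label{lem-near}
If the sets $X_i$ are pairwise disjoint, then $\Phi(H)\le10$.
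\end{lemma}
\begin{proof}
Take two nodes, given by states $u$ and $u'$ available to players $i$
and $i'$, with depths $t\le t'$. If they have tall spikes, let these be
at $(p,r,z)$ and $(p',r',z')$. Call the pair \emph{adjacent} if both
tall spikes exist and $z\sim z'$, and then put $e=zz'$. Call the pair
\emph{aligned} if, in addition, $p=p'$. We construct a walk indexed by
the times $0,\dots,10$. We first give its ingredients, then the walk,
and finally check that its configurations are available states.

\medskip\noindent
\emph{Ingredients.}
The \emph{departure} gives each item of $u$ its height as a peak at
time 0. The \emph{arrival} gives each item of $u'$ its height as a peak
at time 10. Both are clean.

If $t\le4$, \emph{entering part $j$} means the following. We follow the
departure in part $i$ until time $t$, when only the spike remains, but
at time $t$ we use the near port of $(p,r,z,t)$ instead. For $t=0$ this
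port is $u$, by (S3). For $t\ge1$ the substitution only affects holes of
the spike, which lie outside $X_i$, so the last step is an edge. We then
cross a port gate to a far port in part $j$, at time $t+1$.

The remaining ingredients are used only when $t'\ge1$. Let $\mu=5$ if
$t\le3$, and $\mu=6$ otherwise. Every item of $u'$ of height
$k\ge10-\mu$ is a box. If its set of bonds is $F'$, its \emph{cover} is
the box
\[
\begin{cases}
\Pi\times R\times F' & \text{if the item is not tall},\\
\ell_{z'}(p')\times\{r'\}\times F' & \text{if it is tall and the pair is aligned},\\
\{p'\}\times R\times F' & \text{if it is tall and the pair is not aligned},
\end{cases}
\]
with peak $k+\mu-9$ at time $\mu+1$. A cover contains its item, and the
two have equal heights up to time $\mu+1$. There are at most $K_4=7$
covers. Their peaks are at most 5, and at most 2 for items which are not
tall.

The arrival together with the covers is clean. By (S1), a cover shares
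no bond with a box of $u'$ of the opposite sign, or with its cover. The
cover of an item which is not tall dies by time 9, before a fan or halo
appears. If $u'$ is a far port with a tall spike, the cover of the spike
is a box of its base, and Lemma~\ref{lem-halo}(a) applies. Also, the
vector at time 10 is that of $u'$. Indeed, a cover is alive at time 10
only if it covers the tall spike and $t'=1$. It then has height 1 and is
contained in a box of the base, which is present by (S3).

For $t\le3$ and a set of bonds $F\subseteq\Lambda_z$, the
\emph{skirt on $F$} is the box $\ell_{z'}(p)\times R\times F$ if the pair
is aligned, and $\{p\}\times R\times F$ otherwise. It has peak $5-t$ at
time 5, so its lifetime is $(t,10-t)$. From time 5 on, it has the same
height as the departing tall spike. For $t\ge4$ there is no skirt.

\medskip\noindent
\emph{Case 1: $t=t'=0$ and the pair is not adjacent.}
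Both nodes lie in part 1, and we stay there. We use the departure, the
arrival, the base of the spike of $u$ with peak 1 at time 1, and the
base of the spike of $u'$ with peak 1 at time 9. If the two spikes have
opposite signs, then $\Lambda_z\cap\Lambda_{z'}=\emptyset$. So the
schedule is clean.

\medskip\noindent
\emph{Case 2: $t=t'\le3$ and the pair is adjacent.}
Choose $j$ such that $X_j$ contains neither $(p,r,e)$ nor $(p',r',e)$.
Enter part $j$ from $u$ through a far port with a halo. Do the same from
$u'$, with time reversed. At times $s=t+2,\dots,8-t$, use in part $j$
the two spikes
\[
\{p\}\times\{r\}\times(\Lambda_z\setminus\{e\})\quad\text{and}\quad
\{p'\}\times\{r'\}\times(\Lambda_{z'}\setminus\{e\}),
\]
with heights $10-t-s$ and $s-t$. They share no bond. The second spike
has height 2 at time $t+2$ and is contained in $\halo(p,z)$, which has
the same sign. So the step from $t+1$ to $t+2$ changes only $(p,r,e)$ by
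more than 1, and is an edge of part $j$. The step from $8-t$ to $9-t$ is
symmetric.

\medskip\noindent
\emph{Case 3: either $t=t'\ge1$ and the pair is not adjacent, or
$t=t'=4$ and the pair is adjacent but not aligned.}
We use the departure, the skirt on the bonds of the tall spike of $u$
(if $t\le3$), the arrival and the covers. We stay in part $i$ up to time
$\mu$ and in part $i'$ afterwards.

The items of $u$ which are not tall die by time $t$, before the skirt,
the arrival or a cover appears. The items of $u'$ which are not tall,
and their covers, appear no earlier than time $10-t$, when the departure
and the skirt are dead. So we only need to compare the tall spike of $u$
and the skirt with the tall spike of $u'$ and its cover. If the pair is
not adjacent, these have equal signs or share no bond. Otherwise they
are disjoint because $p\ne p'$, and the only integer time at which both
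sides are alive is 5, when their heights are 1. So the schedule is
clean.

\medskip\noindent
\emph{Case 4: either $t<t'$, or $t=t'=4$ and the pair is aligned.}
Obtain $F$ from $\Lambda_z$ as follows. For each box or fan of $u'$ at a
site $y\sim z$, delete $zy$. If $u'$ has a halo of sign $-\sigma(z)$,
delete the bond $f$, if any, for which $\{p\}\times R\times\{f\}$ meets
it. By Lemma~\ref{lem-halo}(b) and (S4), at most 30 bonds are deleted.

The \emph{final schedule} consists of the \emph{new spike}
$\{p\}\times\{r\}\times F$ with peak $10-t$ at time 0, the skirt on $F$
(if $t\le3$), the arrival and the covers. The new spike and the skirt
share no bond with any box or fan of the opposite sign. If $u'$ has a
halo of sign $-\sigma(z)$, then its spike has sign $\sigma(z)$. The pair
is then not aligned, so the new spike and the skirt lie in
$\{p\}\times R\times F$ and miss the halo. Hence the final schedule is
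clean.

Let $Z$ consist of the holes of the new spike, together with $(p,r',e)$
if the pair is aligned, or with $(p',r,e)$ if it is adjacent but not
aligned. Since $|Z|\le31$ and the 32 sets are pairwise disjoint, some
$X_j$ misses $Z$. Enter part $j$. If the pair is aligned, use the far
port with only the fan as an option when $t\le3$, and with only the halo
when $t=4$. Otherwise use the far port with neither. From time $t+2$ on,
follow the final schedule, in part $j$ up to time $\mu\ge t+2$ and in
part $i'$ afterwards. We must check that the step from $t+1$ to $t+2$
changes each coordinate outside $Z$ by at most 1.
\begin{itemize}
\item Let $t\le3$, so that $t'\ge t+1$. At time $t+2$ the new spike has
  height $8-2t\ge2$ and the skirt has height 2. The only other shapes
  which can be alive are the tall spike of $u'$ and its cover, with
  height 1. Coordinates in the new spike change by 1, and its holes are
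  in $Z$. The skirt is contained in a box of the base or, for an aligned
  pair, in the fan, because then $e\notin F$. So its other coordinates
  change by 1. Every remaining coordinate has absolute value at most 1
  at both times. It can change by 2 only if the pair is adjacent and the
  coordinate lies on the bond $e$, both in the cover and in the base or
  fan. For an aligned pair, \eqref{eq-lines} leaves only $(p,r',e)$.
  Otherwise there is no fan and $p\ne p'$, which leaves only $(p',r,e)$.
\item Let $t=4$ and $t'=5$. The far port is a single spike of height 1,
  and all heights at time 6 are at most 1. A coordinate which changes by
  2 lies in this spike and in a box of the opposite sign. Its bond was
  therefore deleted, so it is a hole of the new spike.
\item Let $t=t'=4$. The far port has all heights equal to 1. At time 6
  only the tall spike of $u'$ and its cover are alive, with height 2.
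  Apart from $(p,r',e)$, the cover is contained in $\halo(p,z)$, which
  has the same sign.
\end{itemize}
The four cases are exhaustive.

\medskip\noindent
\emph{The step from $\mu$ to $\mu+1$ in Cases 3 and 4.}
At these two times the items of $u$ which are not tall are dead. The
departing (or new) spike is dead if $t=4$. If $t\le3$, it is contained
in the skirt and has the same height. Every live item of the arrival is
contained in its cover and has the same height. So both vectors are
determined by the skirt and the covers. These are at most 8 boxes of
height at most 5. Their sets $P\times J$ belong to a triple of the second
form if the pair is aligned, and of the first form otherwise. As the
schedule is clean, the two vectors form a middle gate. In all cases, if a
gate is crossed within one part, the step is an edge of that part or is
stationary.

\medskip\noindent
\emph{The configurations are available states.}
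Ports need no check. Consider a configuration produced by one of the
schedules at a time $1\le s\le9$.

The items of height 1 in $u$ and $u'$ are dead, so all shapes are boxes.
Boxes of opposite signs which both come from the departure, or both from
the arrival and the covers, share no bond by (S1) for $u$ and $u'$. The
other pairs were examined above. They share a bond only in Case 3, at
time 5, with heights 1. This proves (S1).

Only the spikes at $(p,r,z)$ and $(p',r',z')$ can be tall, and their
heights add up to at most 10. If the first is tall, the depth is $t+s$.
Every other shape has height at most $t$ at time 0, hence at most $t+s$
at time $s$. The argument for the second is symmetric, since every other
shape has height at most $t'$ at time 10. This proves (S2). The depth is
positive, and it equals 1 only if $(s,t)=(1,0)$ or $(s,t')=(9,0)$. At such
times the walk is at a far port or in Case 1, so (S3) holds.

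For (S4), the bound $K_6=1$ follows from (S2). Let $k\le5$. If $s\le5$,
at most $K_{k+1}$ departing items have height at least $k$. At most three
other shapes are alive: the tall spike of $u'$, and either the skirt and
one cover or two base boxes. If $s\ge6$, the same count holds with the
endpoints exchanged, except for at most 7 further covers of height at
most 2. The number of items of height at least $k$ is thus at most
$K_{k+1}+3$ for $k\ge3$, and at most $K_{k+1}+10$ for $k\le2$. These
numbers equal $K_k$.

Finally, each tall spike on the walk has no holes, or is the spike of $u$
used in part $i$, or is the spike of $u'$ used in part $i'$, or is used
in part $j$ and has its holes outside $X_j$. So every state is available
where it is used.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm-congest}
Let $c=1/40000$. In the CONGEST model, distinguishing unweighted graphs of
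diameter at most $10$ from those of diameter at least $20$, with
probability at least $2/3$, takes $\Omega(n^c)$ rounds. Hence, for every
$\alpha<2$, an $\alpha$-approximation takes $\Omega(n^c)$ rounds, even on
graphs of diameter at most $21$.
\end{theorem}
\begin{proof}
For large $n$, choose a prime $N=\Theta(n^{1/39360})$ such that there are
at most $n/32$ states, and pad the parts of $H$ to fixed sizes adding up
to $n$. By Lemma~\ref{lem-size}, the edges between parts and the
identifiers of their endpoints can be fixed in advance. Each player
builds and simulates his or her own part, and writes on the blackboard
the messages sent to other parts. A round costs $O((|U|/N)\log n)$ bits.
By Lemmas~\ref{lem-far} and~\ref{lem-near}, the output solves the problem
of Fact~\ref{fact-disj}. The number of rounds is therefore
$\Omega(N/\log n)=\Omega(n^c)$.
\end{proof}

The jump persists when the nodes only have to verify a bound on the
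diameter. In an approximate proof-labeling scheme \cite{CPP20}, a prover
labels the nodes. Each node then accepts or rejects deterministically,
based on the identifiers and labels of itself and its neighbors. A graph
of diameter at most $D$ must have a labeling which all nodes accept, and a
graph of diameter greater than $\alpha D$ must have none. For $\alpha=2$,
labels of $O(\log n)$ bits describing a breadth-first tree suffice.

\begin{corollary}\label{cor-pls}
For $D=10$ and every $\alpha<2$, such a scheme needs labels of
$\Omega(n^c)$ bits.
\end{corollary}
\begin{proof}
Suppose that $b$ bits suffice. For each of the $32^{|U|}$ ordered
partitions $(X_1,\dots,X_{32})$ of $U$, fix an accepted labeling of $H$.
Group the partitions by the labels at the endpoints of the edges between
parts. There are $2^{O(b|U|/N)}$ groups. If each player's labeled part is
taken from an arbitrary member of one group, all nodes still accept. By
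Lemma~\ref{lem-far}, the sets chosen in this way cannot have a common
element. So for each $w\in U$ there is a player who holds $w$ in no member
of the group, and the group has at most $31^{|U|}$ members. It follows
that $2^{O(b|U|/N)}\ge(32/31)^{|U|}$, that is, $b=\Omega(N)$.
\end{proof}

Unlike Theorem~\ref{thm-comm}, Theorem~\ref{thm-congest} does not
determine the exponent. For ratios just below 2 on graphs of constant
diameter, it places the CONGEST complexity between $\Omega(n^c)$ and the
$\tilde O(\sqrt n)$ bound which follows from \cite{HPRW14}. Closing this
gap remains open.

\begin{thebibliography}{HPRW14}

\bibitem[ACD{\etalchar{+}}20]{ACD20}
B.~Ancona, K.~Censor-Hillel, M.~Dalirrooyfard, Y.~Efron, and
V.~Vassilevska Williams.
\newblock Distributed distance approximation.
\newblock In {\em Proc. OPODIS}, 2020. arXiv:2011.05066.

\bibitem[ACIM99]{ACIM99}
D.~Aingworth, C.~Chekuri, P.~Indyk, and R.~Motwani.
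\newblock Fast estimation of diameter and shortest paths (without matrix
multiplication).
\newblock {\em SIAM J. Comput.}, 28(4):1167--1181, 1999.

\bibitem[ACK16]{ACK16}
A.~Abboud, K.~Censor-Hillel, and S.~Khoury.
\newblock Near-linear lower bounds for distributed distance computations,
even in sparse networks.
\newblock In {\em Proc. DISC}, pages 29--42, 2016.

\bibitem[BRV11]{BRV11}
P.~Boldi, M.~Rosa, and S.~Vigna.
\newblock Hyper{ANF}: approximating the neighbourhood function of very large
graphs on a budget.
\newblock In {\em Proc. WWW}, pages 625--634, 2011.

\bibitem[CGR16]{CGR16}
M.~Cairo, R.~Grossi, and R.~Rizzi.
\newblock New bounds for approximating extremal distances in undirected
graphs.
\newblock In {\em Proc. ACM-SIAM SODA}, pages 363--376, 2016.

\bibitem[CKS03]{CKS03}
A.~Chakrabarti, S.~Khot, and X.~Sun.
\newblock Near-optimal lower bounds on the multi-party communication
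complexity of set disjointness.
\newblock In {\em Proc. IEEE CCC}, 2003.

\bibitem[CPP20]{CPP20}
K.~Censor-Hillel, A.~Paz, and M.~Perry.
\newblock Approximate proof-labeling schemes.
\newblock {\em Theoretical Computer Science}, 811:112--124, 2020.

\bibitem[CPPU15]{CPPU15}
M.~Ceccarello, A.~Pietracaprina, G.~Pucci, and E.~Upfal.
\newblock A practical parallel algorithm for diameter approximation of
massive weighted graphs.
\newblock arXiv:1506.03265, 2015.

\bibitem[DLV21]{DLV21}
M.~Dalirrooyfard, R.~Li, and V.~Vassilevska Williams.
\newblock Hardness of approximate diameter: now for undirected graphs.
\newblock In {\em Proc. IEEE FOCS}, 2021. arXiv:2106.06026.

\bibitem[EGK20]{EGK20}
Y.~Efron, O.~Grossman, and S.~Khoury.
\newblock Beyond {A}lice and {B}ob: improved inapproximability for maximum
independent set in {CONGEST}.
\newblock In {\em Proc. ACM PODC}, 2020. arXiv:2003.07427.

\bibitem[FHW12]{FHW12}
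S.~Frischknecht, S.~Holzer, and R.~Wattenhofer.
\newblock Networks cannot compute their diameter in sublinear time.
\newblock In {\em Proc. ACM-SIAM SODA}, 2012.

\bibitem[GKP20]{GKP20}
O.~Grossman, S.~Khoury, and A.~Paz.
\newblock Improved hardness of approximation of diameter in the {CONGEST}
model.
\newblock In {\em Proc. DISC}, 2020.

\bibitem[HP15]{HP15}
S.~Holzer and N.~Pinsker.
\newblock Approximation of distances and shortest paths in the broadcast
congest clique.
\newblock In {\em Proc. OPODIS}, 2015. arXiv:1412.3445.

\bibitem[HPRW14]{HPRW14}
S.~Holzer, D.~Peleg, L.~Roditty, and R.~Wattenhofer.
\newblock Brief announcement: distributed 3/2-approximation of the diameter.
\newblock In {\em Proc. DISC}, 2014.

\bibitem[JKR09]{JKR09}
T.S. Jayram, S.~Kopparty, and P.~Raghavendra.
\newblock On the communication complexity of read-once $AC^0$ formulae.
\newblock In {\em Proc. IEEE CCC}, 2009.

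\bibitem[JKS03]{JKS03}
T.S. Jayram, R.~Kumar, and D.~Sivakumar.
\newblock Two applications of information complexity.
\newblock In {\em Proc. ACM STOC}, 2003.

\bibitem[MS03]{MS03}
U.~Meyer and P.~Sanders.
\newblock $\Delta$-stepping: a parallelizable shortest path algorithm.
\newblock {\em Journal of Algorithms}, 49(1):114--152, 2003.

\bibitem[RV13]{RV13}
L.~Roditty and V.~Vassilevska Williams.
\newblock Fast approximation algorithms for the diameter and radius of
sparse graphs.
\newblock In {\em Proc. ACM STOC}, 2013.

\end{thebibliography}

\end{document}
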